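\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{remark}
\newtheorem{clm}{Claim}

\newcommand{\rv}{\text{\sc r}}
\newcommand{\opt}{\text{\sc opt}}
\newcommand{\p}{\mathbf p}

\begin{document}

\title{\bf Iterative Pricing with Negative Externalities:\\
A Short Proof of NP-hardness on Unweighted Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller offers a product to the consumers of a social network by posting a
sequence of prices. Each consumer values the product at the number of her
neighbors who do not own it, and buys at the first price she can afford. Cao,
Chen, Hu and Wang proved that finding a sequence of maximum revenue is NP-hard,
even when the network is a tree.

We give a short, self-contained proof of their theorem. From any graph $H$ we
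build a tree whose maximum revenue is an explicit constant plus the independence
number of $H$. In this tree all nodes lie within distance two of one path, so the
problem is NP-hard already for such trees.
\end{abstract}

\section{Introduction}

Some goods are valued for being rare among one's acquaintances. Every sale of such
a good makes it less attractive to the buyer's friends, and a seller who lowers her
price over time has to take these losses into account. This paper is about the
computational difficulty of her task when the friendships form a tree.

\paragraph{Pricing with negative externalities.}
We work in the model of Cao, Chen, Hu and Wang \cite{cchw14,cchw17}. A consumer's
value is an intrinsic value plus the total weight of her links to consumers who have
not yet bought. In each round the seller posts one price to everybody, and consumers
respond without looking ahead. The main hardness theorem of \cite{cchw14}
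(Theorem~3.7 there) states that maximizing revenue is NP-hard even on trees with
unit weights and zero intrinsic values.

\paragraph{Contributions.}
We prove this theorem in full, by a reduction from maximum independent set.
\begin{itemize}
\item For every graph $H$ we construct in polynomial time an unweighted tree $G$,
with zero intrinsic values, and an integer $C$ such that the maximum revenue on $G$
is $C+\alpha(H)$. Here $\alpha(H)$ is the independence number of $H$.
\item The tree $G$ is a \emph{lobster}, that is, it has a path within distance two
of all its nodes. This slightly strengthens the theorem at no extra cost.
\end{itemize}
The idea is to treat the vertices of $H$ as prices. The tree makes certain other
prices compulsory, so the only decision that matters is which vertices of $H$ to
leave out of the sequence. Each omitted vertex earns one extra unit, and each edge
between two omitted vertices loses one.

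The proof in \cite{cchw14} starts from 3SAT and uses four kinds of gadgets. Its six
claims bound the revenue of these gadgets under the possible patterns of prices,
both intended and unintended. Our proof has two kinds of gadgets and two claims. A
single crude estimate excludes every sequence that misses a compulsory price. For
the other sequences we can name the price paid by each consumer, and the resulting
formula gives both directions of the reduction at once.

\paragraph{Related work.}
Revenue maximization on networks with positive externalities was studied by
Hartline, Mirrokni and Sundararajan \cite{hms08}, and with a sequence of public
prices by Akhlaghpour et al.\ \cite{a10}. Bhattacharya et al.\ \cite{bkmx11}
considered negative externalities among strategic buyers. The closest work is
\cite{cchw14} and its journal version \cite{cchw17}, which also contain
approximation algorithms. Our comparison refers to the arXiv version, and we know
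of no other proof of the hardness theorem.

Three ideas of our construction come from \cite{cchw14}: tuning a consumer's value
with pendant leaves, giving each binary choice its own window of three consecutive
prices so that distant parts of a tree see the same choice, and gaining revenue from
neighbors who buy in the same round. Two other devices are standard. One is to
enforce a constraint by repeating a gadget many times. The other is to write
$\alpha(H)$ as the maximum, over vertex sets, of the number of vertices minus the
number of induced edges (see, e.g., \cite{bh02}). The only result we use without
proof is that computing the independence number of a graph is NP-hard \cite{k72}.

\bigskip
Section~\ref{sec:model} defines the model. Section~\ref{sec:np} presents the
construction (Section~\ref{sec:con}), computes the revenue
(Section~\ref{sec:pri}) and deduces the theorem (Section~\ref{sec:fin}).
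Section~\ref{sec:end} closes with some remarks.

\section{The model}\label{sec:model}

The model is called PNC in \cite{cchw14}, for \emph{pricing with negative
externalities and complete information}. We need only the case of unit weights and
zero intrinsic values. An instance is then an undirected simple network $G$ whose
nodes are the consumers. The seller chooses a finite \emph{pricing sequence}
$\p=(p_1,\dots,p_\tau)$ of real numbers, and round $t=1,\dots,\tau$ runs as follows.
\begin{itemize}
\item The \emph{value} of a consumer is the number of her neighbors who have not
bought in an earlier round.
\item All consumers who have not yet bought and whose value is at least $p_t$ buy
simultaneously, and each of them pays $p_t$.
\end{itemize}
The \emph{revenue} $\rv(\p)$ is the sum of all payments, and $\opt(G)$ is its
maximum over all pricing sequences. Values never increase, and no consumer pays more
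than her degree.

\begin{observation}\label{obs}
Every pricing sequence can be replaced, without loss of revenue, by a strictly
decreasing sequence of positive integers.
\end{observation}

\begin{proof}
A nonpositive price sells to all remaining consumers and earns nothing, so it can be
deleted together with all later prices. Since values are integers, rounding the
prices up does not change who buys in any round. Finally, a price that is at least
as large as an earlier one sells nothing and can be deleted.
\end{proof}

From now on we consider only such sequences, and identify each with its set of
prices.

\section{NP-hardness}\label{sec:np}

\begin{theorem}\label{main}
Finding a pricing sequence of maximum revenue in the PNC model is NP-hard on trees
with unit weights and zero intrinsic values. This holds even if the trees are
required to be lobsters.
\end{theorem}

\subsection{Construction}\label{sec:con}

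Let $H$ be a simple graph with $n\ge1$ vertices. Name the vertices by the integers in
\[
X=\{n+3,\,n+6,\,\dots,\,4n\},\qquad\text{and put}\qquad
M=\{x-1,\,x+1 : x\in X\}.
\]
The set $M$, which will consist of the compulsory prices, is disjoint from $X$. It
has $2n$ elements, the smallest being $n+2\ge3$. For $x\in X$, let $N_x$ be the set
of neighbors $y$ of $x$ in $H$ with $y<x$. We use the following gadgets, each a tree
with two distinguished leaves called \emph{ports}.

\begin{itemize}
\item For each $x\in X$, the \emph{vertex gadget} $T_x$ has a \emph{center} with
$x-1$ neighbors, called its \emph{children}. Pendant leaves are attached to the
children so that
\begin{itemize}
\item one child, the \emph{bonus child}, has degree $x-1$;
\item for each $y\in N_x$, one child $u_{xy}$ has degree $y+1$;
\item the other $x-2-|N_x|\ge2$ children, the \emph{ordinary} ones, have degree $x$.
\end{itemize}
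The ports are any two leaves attached to different children. Let $D_x$ be the sum of
the degrees of the children, which is also the number of links of $T_x$. Put
\[
D=\sum_{x\in X}D_x\qquad\text{and}\qquad L=D+4n+1 .
\]
\item For each $d\in M$, the \emph{price gadget} $P_d$ is built from a path with
$L+2$ nodes, whose ends are the ports. The $L$ inner nodes are called
\emph{anchors}. Each anchor receives $d-2$ \emph{private} leaves, and so has
degree~$d$.
\end{itemize}

Arrange the $3n$ gadgets in a row, in any order, and identify the second port of
each gadget with the first port of the next. The result is a tree $G$. The paths
between the two ports of each gadget join into one path, and all nodes are within
distance two of it, so $G$ is a lobster. Since $D_x\le x(x-1)<16n^2$, we have
$L=O(n^3)$. Hence $G$ has $O(n^5)$ nodes and can be built in polynomial time, as can
the number
\[
C=D+L\sum_{d\in M}d .
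\]

Call a node of $G$ a \emph{filler} if it was a leaf of its gadget. Fillers have
degree at most $2$ in $G$, and all other nodes keep the degree they had in their
gadget. Every neighbor of a filler or of a center is a child or an anchor.

\subsection{Pricing}\label{sec:pri}

We first show that missing a price of $M$ is expensive.

\begin{clm}\label{miss}
If $M\not\subseteq\p$, then $\rv(\p)<C$.
\end{clm}

\begin{proof}
Consider the group of $d-1$ nodes formed by an anchor of $P_d$ and its private
leaves. If one of these leaves buys, it does so at price $1$, and the anchor has not
bought earlier. Then every member pays at most $1$, and the group pays at most $d-1$.
If none of the leaves buys, only the anchor can pay, and it pays a price in $\p$ that
is at most $d$. So the group always pays at most $d$, and it pays at most $d-1$ if
$d\notin\p$.

As some $d\in M$ is missing from $\p$, all the groups together pay at most
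$L\sum_{d\in M}d-L=C-D-L$. The remaining consumers are the nodes of the vertex
gadgets and the ports of the $2n$ price gadgets. Their degrees in $G$ add up to
$2D+4n$. Therefore
\[
\rv(\p)\le (C-D-L)+(2D+4n)=C-1. \qedhere
\]
\end{proof}

For all other sequences the revenue can be computed exactly. For $S\subseteq X$, let
$e(S)$ denote the number of edges of $H$ with both ends in $S$.

\begin{clm}\label{exact}
If $M\subseteq\p$ and $S=X\setminus\p$, then $\rv(\p)=C+|S|-e(S)$.
\end{clm}

\begin{proof}
Call a price \emph{high} if it is at least $n+2$; all elements of $X\cup M$ are high.
We follow the process while the prices are high. No filler buys in these rounds, so
the gadgets do not affect one another. Moreover, the value of a child equals its
degree until its center has bought, and is one less afterwards.

In $P_d$ nobody buys at a price above $d$, and all anchors buy at price $d$. They pay
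$Ld$ in total. In $T_x$ nobody buys at a price above $x$, and there are two cases.

\begin{itemize}
\item \emph{Case $x\notin S$.} At price $x$ exactly the ordinary children buy. This
lowers the value of the center to $1+|N_x|\le n$, so the center never buys at a high
price. Each remaining child thus keeps its degree as its value. That degree belongs
to $M\subseteq\p$, so the child pays exactly its degree. The total is $D_x$.

\item \emph{Case $x\in S$.} The first price not exceeding $x$ is $x-1\in M$. At this
price the center, the bonus child and the ordinary children buy. A child $u_{xy}$
does not, because $y+1\le x-2$, and its value drops to $y$. Later it pays $y$ if
$y\notin S$, and $y-1\in M$ if $y\in S$.

Thus every child pays its degree minus $1$, with two exceptions: the bonus child pays
one unit more than that, and each $u_{xy}$ with $y\in S$ pays one unit less. The
center pays $x-1$, which is one unit for each child. The total is
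$D_x+1-|N_x\cap S|$.
\end{itemize}

We have seen that all anchors and all children buy at high prices. After that every
remaining consumer has value $0$, so lower prices sell nothing. Summing over the
gadgets gives
\[
\rv(\p)=L\sum_{d\in M}d+D+\sum_{x\in S}\bigl(1-|N_x\cap S|\bigr)=C+|S|-e(S),
\]
since each edge of $H$ inside $S$ is counted once, at its larger end.
\end{proof}

\subsection{Final proof}\label{sec:fin}

\begin{proof}[Proof of Theorem~\ref{main}]
Every $S\subseteq X$ occurs in Claim~\ref{exact}, namely for
$\p=M\cup(X\setminus S)$, and $S=\emptyset$ gives revenue $C$. By
Claim~\ref{miss}, the sequences not covered by Claim~\ref{exact} earn less than $C$.
Together with Observation~\ref{obs}, this yields
\[
\opt(G)=C+\max_{S\subseteq X}\bigl(|S|-e(S)\bigr).
\]
The maximum is at least $\alpha(H)$, because $e(S)=0$ for independent $S$. It is at
most $\alpha(H)$, because deleting one end of each edge inside $S$ leaves an
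independent set with at least $|S|-e(S)$ vertices. Hence
\[
\opt(G)=C+\alpha(H).
\]
Given an optimal pricing sequence for $G$, we can simulate it and subtract $C$ from
its revenue to obtain $\alpha(H)$. As $G$ and $C$ are computable in polynomial time
and computing $\alpha(H)$ is NP-hard, the theorem follows.
\end{proof}

\section{Conclusion}\label{sec:end}

On an unweighted tree with zero intrinsic values, choosing which prices to skip is
already as hard as choosing a maximum independent set. The trees used here are long
and thin, whereas those of \cite{cchw14} have bounded diameter. Our reduction
concerns exact optimization only: the constant $C$ is much larger than $\alpha(H)$,
so it does not rule out an approximation scheme. It also leaves undecided the case of
caterpillars, where all nodes are within distance one of a path.

\end{document}
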